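# Approximate Implication for Markov Networks: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov network is learned by testing a few conditional independencies (CIs), and is then used to assert a CI for every separator of its graph. For Bayesian networks, Kenig bounded the error of an inferred CI by the total error of the tested ones. For Markov networks, Kenig showed that no such bound exists, and asked for restrictions on the distribution that restore it.

We solve this problem for distributions whose conditional probabilities are at least a small constant $\delta$. The answer depends on the graph. On a minor-closed class, the error of the $n$ local Markov statements is amplified in the worst case by a factor $O(1)$, $\delta^{-\Theta(\log n)}$, $\delta^{-\Theta(\sqrt n)}$ or $\delta^{-\Theta(n)}$. Which case occurs depends on whether the class contains all forests, all planar graphs, or all graphs. In the last two cases, no other polynomial-size set of antecedents does better.

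We then allow a small additive error per variable. On a class closed under disjoint unions, a factor independent of $n$ exists for every $\delta$ if and only if the class is fragmentable (hyperfinite).

## 1 Introduction

A graphical model compresses exponentially many CIs into a short list. For a Bayesian network, this list is the recursive basis. For a Markov network it is the *local basis*, which says that each variable is independent of its non-neighbors given its neighbors. In a strictly positive distribution, the local basis implies the CI of every separator [14].

A list obtained from data holds only approximately. The *relaxation problem* of Kenig and Suciu [11] asks whether the conditional mutual information of a consequent is at most $\lambda$ times its sum over the antecedents. Kenig [10] proved that $\lambda=1$ works for $d$-separation. In contrast, the intersection axiom, on which inference in Markov networks rests, has no finite $\lambda$ even for strictly positive distributions. That paper closes by asking which restrictions on the distribution make the axiom relax.

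The counterexample in [10] lets conditional probabilities tend to zero. It is therefore natural to require that they be at least $\delta$, as is common in structure learning [12]. This makes one application of the axiom relax. However, a derivation applies the axiom many times, to growing sets of variables, so what matters is how $\lambda$ grows with the network.

**Results.** We determine this growth for every minor-closed class of graphs (Theorem 4.1 and Table 1). The upper bounds need no bound on the degrees. They also do not assume that the distribution factorizes, or is close to one that does.

Next, we show that Markov networks have no counterpart to the recursive basis. On an $n$-vertex grid, every set of at most $e^{c\sqrt n}$ separation statements has factor $\delta^{-\Omega(\sqrt n)}$ (Theorem 4.2).

Finally, we consider guarantees that allow an additive error $\eta n$, for arbitrarily small $\eta$. Among all classes closed under disjoint unions, such guarantees exist exactly for the fragmentable ones (Theorem 4.3). These include the planar graphs. To prove necessity, we construct a locally checked error-correcting code of positive rate inside an arbitrary non-fragmentable class.

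| Minor-closed class | Example | Factor of the local basis | Relaxes in the limit |
|---|---|---|---|
| misses a forest | unions of paths | $O(1)$ | yes |
| has all forests, misses a planar graph | treewidth at most 2 | $\delta^{-\Theta(\log n)}$ | yes |
| has all planar graphs, misses a graph | planar graphs | $\delta^{-\Theta(\sqrt n)}$ | yes |
| has all graphs | | $\delta^{-\Theta(n)}$ | no |

*Table 1: Summary of results for small $\delta$. Relaxation in the limit is defined in Section 3.*

**Related Work.** Matúš [16] characterized the graphs on which the exact Markov properties coincide without positivity. Quantitative versions of the intersection axiom are closely related to approximate tensorization of entropy, which also controls pseudolikelihood estimation [13].

Chen [6] proved tensorization for exact Markov random fields by recursing on separators, and Section 6 follows that scheme. Our distributions need not factorize, so those theorems do not apply to them. Lemma 5.2 is a relative of [6, Lemma 3.4], with a constant that does not depend on the size of the larger block.

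Bergamaschi, Chen and Vazirani [3] proved a Markov property for metastable states of a given Hamiltonian, with a loss exponential in the size of the region. Their Example II.1 couples the phases of separate Ising blocks, which is also the mechanism behind our lower bounds. We use recursive majority as in [4], and the classical Peierls argument. The code in Section 9 is an explicit, quantitative variant of Bartholdi's cellular automaton on nonamenable groups [2].

**Organization.** Sections 2 and 3 give the definitions, and Section 4 states the results. Sections 5–7 prove the upper bounds, and Section 8 proves that they are tight. Section 9 treats fragmentable classes. Section 10 concludes.

## 2 Preliminaries

### 2.1 Conditional Independence

Let $\Omega$ be a set of $n$ random variables with finite domains and joint distribution $p$. We write $XY$ for $X\cup Y$. Logarithms are natural, and $H$ denotes entropy.

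A CI is a triple $\sigma=(X;Y|Z)$ of disjoint subsets of $\Omega$. It is *saturated* if $XYZ=\Omega$. Its error is $h(\sigma)=I(X;Y|Z)$, and $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$. The chain rule gives

$$I(A;B|C)\le I(X;Y|Z)\quad\text{if } A\subseteq X,\ B\subseteq Y,\ Z\subseteq C\subseteq XYZ. \tag{1}$$

Let $0<\delta\le 1/2$. A strictly positive $p$ is *$\delta$-positive* if $p(x_v\mid x_{\Omega\setminus v})\ge\delta$ for all $v$ and $x$. In that case every domain has at most $1/\delta$ values. By averaging and the product rule,

$$p(x_S\mid x_T)\ge\delta^{|S|}\quad\text{for all disjoint } S,T\subseteq\Omega. \tag{2}$$

Throughout, $\kappa=3\delta^{-3}\le\delta^{-5}$.

### 2.2 Background on Graph Theory

For a vertex set $U$, let $N(U)$ be the set of its neighbors outside $U$, and let $N[U]=U\cup N(U)$.

The *treedepth* $\mathrm{td}(G)$ is $0$ if $G$ has no vertices. It is $1+\min_v\mathrm{td}(G-v)$ if $G$ is connected, and the maximum over the components otherwise. It is monotone under taking subgraphs.

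A graph has *pathwidth* less than $w$ if its vertices can be assigned nonempty intervals of integers so that adjacent vertices have intersecting intervals and every integer lies in at most $w$ intervals.

A vertex set is *$k$-fragmenting* if its deletion leaves components with at most $k$ vertices. A class is *fragmentable* [8] if for every $\eta>0$ there is a $k$ such that every $n$-vertex member has a $k$-fragmenting set of size at most $\eta n$.

We use three facts about a minor-closed class $\mathcal G$.

- **(G1)** If $\mathcal G$ misses a forest, it has bounded pathwidth [17].
- **(G2)** If $\mathcal G$ misses a planar graph, it has bounded treewidth [18]. Bounded treewidth implies treedepth $O(\log n)$ [5].
- **(G3)** If $\mathcal G$ misses some graph, its members have $\frac{2n}{3}$-fragmenting sets of size $O(\sqrt n)$ [1]. By recursion they have treedepth $O(\sqrt n)$, and $k$-fragmenting sets of size $O(n/\sqrt k)$ for every $k$ [15].

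## 3 Exact and Approximate Implication for Markov Networks

Let $G$ be a graph on $\Omega$. A *separation* is a CI $(A;B|C)$ such that every path from $A$ to $B$ meets $C$. A distribution that factorizes over the cliques of $G$ satisfies every separation [14]. The local and pairwise bases are

$$\Sigma_{\rm loc}=\{(v;\Omega\setminus N[v]\mid N(v)):v\in\Omega\},$$

$$\Sigma_{\rm pair}=\{(u;v\mid\Omega\setminus uv):\{u,v\}\text{ a non-edge}\}.$$

**Definition 3.1.** For a set $\Sigma$ of separations, $\lambda_\delta(G,\Sigma)$ is the least $\lambda\ge0$ such that $h(\tau)\le\lambda h(\Sigma)$ for every separation $\tau$ and every $\delta$-positive distribution. It is $\infty$ if there is no such $\lambda$. For a class $\mathcal G$, let $\lambda_\delta(\mathcal G,n)$ be the maximum of $\lambda_\delta(G,\Sigma_{\rm loc})$ over the graphs $G\in\mathcal G$ with at most $n$ vertices.

Kenig and Suciu [11] also consider relaxation up to an arbitrarily small additive term. We require this uniformly over a class.

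**Definition 3.2.** A class $\mathcal G$ *relaxes in the limit* if for all $\delta,\eta>0$ there is a $\lambda$ such that

$$h(\tau)\le\lambda\,h(\Sigma_{\rm loc})+\eta n$$

for every $n$, every $n$-vertex $G\in\mathcal G$, every separation $\tau$ of $G$, and every $\delta$-positive distribution.

## 4 Formal Statement of Results and Practical Implications

Below, $\delta_0>0$ is a sufficiently small absolute constant.

**Theorem 4.1.** *Let $\mathcal G$ be minor-closed, let $\delta\le\delta_0$, and let $n$ be large.*

1. *If $\mathcal G$ misses a forest, then $\lambda_\delta(\mathcal G,n)$ is bounded independently of $n$.*
2. *If $\mathcal G$ contains all forests but misses a planar graph, then $\lambda_\delta(\mathcal G,n)=\delta^{-\Theta(\log n)}$.*
3. *If $\mathcal G$ contains all planar graphs but misses some graph, then $\lambda_\delta(\mathcal G,n)=\delta^{-\Theta(\sqrt n)}$.*
4. *If $\mathcal G$ contains all graphs, then $\lambda_\delta(\mathcal G,n)=\delta^{-\Theta(n)}$.*

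*The constants in $\Theta$ depend only on $\mathcal G$. The upper bounds hold for all $\delta\le1/2$, and the lower bounds hold for binary variables.*

Thus, on networks of bounded treewidth, inverse-polynomial errors in the $n$ local statements certify every separation. On planar networks they do not. The next theorem shows that a better choice of statements cannot repair this.

**Theorem 4.2.** *There is a constant $c>0$ such that the following holds for all $\delta\le\delta_0$ and all large $L$. If $G$ is the $L\times(2L+2)$ grid and $\Sigma$ is any set of at most $e^{L/20}$ separations of $G$, then*

$$\lambda_\delta(G,\Sigma)\ge\delta^{-cL}.$$

*The same holds for a certain graph with $4L$ vertices.*

Consequently, for $\delta\le\delta_0$, a minor-closed class has bases of polynomial size and polynomial factor if and only if it has bounded treewidth.

The separation that fails in Theorem 4.2 need only have constant error. If error is measured per variable, many more classes admit a guarantee.

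**Theorem 4.3.** *Every fragmentable class relaxes in the limit.*

*Conversely, let $\mathcal G$ be closed under disjoint unions and not fragmentable. Then there are $\delta,\eta>0$ with the following property. For every $\varepsilon>0$ there are a graph $G\in\mathcal G$, a $\delta$-positive distribution and a separation $\tau$ such that*

$$h(\sigma)\le\varepsilon\ \text{ for all }\sigma\in\Sigma_{\rm loc},\qquad h(\tau)\ge\eta\,|V(G)|.$$

*In particular, a class closed under disjoint unions relaxes in the limit if and only if it is fragmentable.*

The last result explains why we work with the local basis. For the pairwise basis, sparsity does not help.

**Proposition 4.4.** *Every $n$-vertex graph satisfies $\lambda_\delta(G,\Sigma_{\rm pair})\le\delta^{-O(n)}$. For $\delta\le\delta_0$, the edgeless graph satisfies $\lambda_\delta(G,\Sigma_{\rm pair})\ge\delta^{-\Omega(n)}$.*

## 5 Intersection Axiom Relaxes When One Side Is Small

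In Sections 5–7, $p$ is $\delta$-positive. Let $\|\cdot\|$ denote total variation distance. For disjoint sets $X,R,Z$, define

$$d(X;R|Z)=\Big(\mathbb E\,\big\|p(X\mid R,Z)-p(X\mid Z)\big\|^2\Big)^{1/2},$$

where the expectation is over the values of $R$ and $Z$.

**Lemma 5.1.** *Let $X,Y,R,Z$ be disjoint, and let $0<\theta\le\delta^{|X|}$. Then*

$$2\,d(X;R|Z)^2\le I(X;R|Z)\le\tfrac2\theta\,d(X;R|Z)^2, \tag{3}$$

$$d(X;R|Z)\le d(X;R|YZ)+(1-\theta)\,d(Y;R|Z). \tag{4}$$

*Proof.* The first inequality in (3) is Pinsker's. If all probabilities of $\nu$ are at least $\theta$, then

$$\mathrm{KL}(\mu\|\nu)\le\theta^{-1}\sum_x(\mu(x)-\nu(x))^2\le2\theta^{-1}\|\mu-\nu\|^2.$$

Together with (2), this gives the second inequality.

For (4), write

$$\begin{aligned}p(X|r,z)-p(X|z)={}&\sum_yp(y|r,z)\big[p(X|y,r,z)-p(X|y,z)\big]\\&+\sum_y\big[p(y|r,z)-p(y|z)\big]p(X|y,z).\end{aligned}$$

By (2), all the distributions $p(X|y,z)$ put mass at least $\theta$ on a common value. Hence the second sum has norm at most $(1-\theta)\|p(Y|r,z)-p(Y|z)\|$. Now take $L^2$ norms over $(r,z)$, and apply Jensen's inequality to the first sum. ∎

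**Lemma 5.2.** *For every variable $v$ and disjoint sets $Y,R,Z$ not containing $v$,*

$$I(vY;R|Z)\le\kappa\,\big(I(v;R|YZ)+I(Y;R|vZ)\big).$$

*Proof.* Call the two terms on the right $I_1$ and $I_2$. Applying (4) twice gives

$$d(v;R|Z)\le d(v;R|YZ)+(1-\delta)\big(d(Y;R|vZ)+d(v;R|Z)\big).$$

By (3), $\delta\,d(v;R|Z)\le\sqrt{I_1/2}+\sqrt{I_2/2}\le\sqrt{I_1+I_2}$. By (3) again, $I(v;R|Z)\le2\delta^{-3}(I_1+I_2)$. Finally, $I(vY;R|Z)=I(v;R|Z)+I_2$. ∎

## 6 Properties of the Local Basis

For $U\subseteq\Omega$, put

$$\varphi(U)=I(U;\Omega\setminus N[U]\mid N(U)),\qquad h_U=\sum_{v\in U}\varphi(v).$$

Then $h_\Omega=h(\Sigma_{\rm loc})$. By (1), for disjoint $X,Y,Z$,

$$I(X;Y|Z)\le\varphi(U)\quad\text{if } X\subseteq U,\ \ Y\cap N[U]=\emptyset,\ \ N(U)\subseteq Z. \tag{5}$$

**Lemma 6.1.**

1. *For every separation $\tau$, there is a set $U$ with $h(\tau)\le\varphi(U)$.*
2. *If $U_1,U_2$ are disjoint and no edge joins them, then $\varphi(U_1U_2)\le\varphi(U_1)+\varphi(U_2)$.*
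3. *If $v\in U$, then $\varphi(U)\le\kappa\,(\varphi(v)+\varphi(U\setminus v))$.*
4. *If $S\subseteq U$, then $\varphi(U)\le|S|\log(1/\delta)+\varphi(U\setminus S)$.*

*Proof.* For $\tau=(A;B|C)$, let $U$ be the union of the components of $G-C$ that meet $A$. Then item 1 follows from (5).

For the other items, let $C=N(U)$ and $B=\Omega\setminus N[U]$, with $U=U_1U_2$ in item 2. The chain rule and Lemma 5.2 give, respectively,

$$\begin{aligned}\varphi(U)&=I(U_1;B|C)+I(U_2;B|CU_1),\\ \varphi(U)&\le\kappa\big(I(v;B\mid C\cup(U\setminus v))+I(U\setminus v;B|Cv)\big),\\ \varphi(U)&=I(S;B|C)+I(U\setminus S;B|CS).\end{aligned}$$

Bound $I(S;B|C)$ by $H(S)\le|S|\log(1/\delta)$, and every other term by (5). ∎

For $\lambda\ge1$, call $U$ *$\lambda$-good* if $\varphi(U)\le\lambda h_U$. Items 2 and 3 give two rules.

- **(R1)** A union of disjoint, pairwise non-adjacent $\lambda$-good sets is $\lambda$-good.
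- **(R2)** If $U\setminus S$ is $\lambda$-good, then $U$ is $\kappa^{|S|}\lambda$-good.

**Corollary 6.2.** *For every $S\subseteq\Omega$ and every separation $\tau$,*

$$h(\tau)\le\kappa^{\mathrm{td}(G-S)}\,h(\Sigma_{\rm loc})+|S|\log(1/\delta).$$

*In particular, $\lambda_\delta(G,\Sigma_{\rm loc})\le\delta^{-5\,\mathrm{td}(G)}$.*

*Proof.* By (R1), (R2) and induction on $|U|$, every set $U$ is $\kappa^{\mathrm{td}(G[U])}$-good. Now apply item 1 of Lemma 6.1, followed by item 4 with $S\cap U$. ∎

## 7 Approximate Implication for Bounded Pathwidth

A path has treedepth of order $\log n$, so Corollary 6.2 gives only a polynomial factor for it. We remove the dependence on $n$ by combining two estimates. A window of length $\ell$ has a factor polynomial in $\ell$, while by (4) its contribution decays exponentially in $\ell$.

**Theorem 7.1.** *For every $w\ge0$ there is a $\Lambda_w$, depending only on $w$ and $\delta$, such that $U$ is $\Lambda_w$-good whenever $G[U]$ has pathwidth less than $w$.*

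*Proof.* We use induction on $w$. If $w=0$, then $U$ is empty and $\Lambda_0=1$ works. Let $w\ge1$, and assign intervals within $[1,m]$ to the vertices of $U$, as in Section 2.2. The *bag* of an integer is the set of vertices whose intervals contain it.

**Disjoint bags.** We use a standard decomposition (cf. [7]). Let $b_0=0$. Given $b_j\le m$, let $S_j$ be its bag, and let $b_{j+1}$ be the least larger integer whose bag is disjoint from $S_j$. The sequence ends at some $b_{t+1}=m+1$, and $S_0=S_{t+1}=\emptyset$.

The sets $S_j$ are pairwise disjoint. Let $S$ be their union. The bag of every integer strictly between $b_j$ and $b_{j+1}$ meets $S_j$. Hence every bag contains at most $w-1$ vertices of $U\setminus S$, and all subsets of $U\setminus S$ are $\Lambda_{w-1}$-good.

**Windows.** For $0\le j-1\le i\le t$, let $W_{j,i}$ be the set of vertices whose intervals lie strictly between $b_{j-1}$ and $b_{i+1}$. Put $C=N(U)$ and $B=\Omega\setminus N[U]$. Then

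$$S_j\cdots S_i\subseteq W_{j,i},\qquad N(W_{j,i})\subseteq S_{j-1}S_{i+1}C. \tag{6}$$

We have $W_{j,j-1}\subseteq U\setminus S$. For $j\le a\le i$, deleting $S_a$ from $W_{j,i}$ leaves the non-adjacent sets $W_{j,a-1}$ and $W_{a+1,i}$. Repeated bisection with (R1) and (R2) therefore shows that $W_{j,j+\ell}$ is $P(\ell)$-good, where

$$P(\ell)=\kappa^{w\lceil\log_2(\ell+2)\rceil}\Lambda_{w-1}.$$

**Decay.** By the chain rule and (5),

$$\varphi(U)\le\sum_{j=1}^tI(S_j;B\mid CS_1\cdots S_{j-1})+\Lambda_{w-1}h_U. \tag{7}$$

Fix $j$. Put $Z=CS_1\cdots S_{j-1}$ and $\theta=\delta^w$. For $j\le i\le t+1$, let $d_i=d(S_i;B|Z)$, so that $d_{t+1}=0$.

For $i\le t$, (5) and (6) give $I(S_i;B|ZS_{i+1})\le\varphi(W_{j,i})$. Hence, by (3) and (4),

$$d_i\le\sqrt{\varphi(W_{j,i})/2}+(1-\theta)d_{i+1}.$$

Iterating this inequality, and applying (3) and Cauchy–Schwarz, we get

$$I(S_j;B|Z)\le\frac1\theta\Big(\sum_{\ell=0}^{t-j}(1-\theta)^\ell\sqrt{\varphi(W_{j,j+\ell})}\Big)^2\le\frac1{\theta^2}\sum_{\ell=0}^{t-j}(1-\theta)^\ell P(\ell)\,h_{W_{j,j+\ell}}.$$

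For a fixed $\ell$, each vertex lies in at most $\ell+2$ of the windows $W_{j,j+\ell}$. Substituting into (7) shows that $U$ is $\Lambda_w$-good, with

$$\Lambda_w=\Lambda_{w-1}+\theta^{-2}\sum_{\ell\ge0}(\ell+2)(1-\theta)^\ell P(\ell).$$

The series converges because $P$ grows polynomially. ∎

The upper bounds in Theorem 4.1 now follow. Case 1 follows from (G1), Theorem 7.1 and item 1 of Lemma 6.1. Cases 2–4 follow from Corollary 6.2, together with (G2), (G3) and $\mathrm{td}(G)\le n$.

## 8 Tightness of the Bounds

### 8.1 Coupling Two Phases

Our examples have two separated regions, each storing one bit redundantly. We correlate the two bits. A CI barely detects the change if one of its sides, together with the conditioning set, nearly determines both bits.

**Lemma 8.1.** *Let $(A;B|C)$ be a saturated separation. Let $q$ be a $3\delta$-positive distribution that satisfies all separations of $G$, and under which $A,B,C$ are mutually independent. Let $f(x_A)$ and $f'(x_B)$ be $\pm1$-valued with mean zero. Put $g=ff'$ and $p=q\cdot(1+g/2)$. Then:*

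1. *$p$ is a $\delta$-positive distribution, and $I_p(A;B|C)\ge1/8$.*
2. *If $(X;Y|Z)$ is a saturated separation and $\hat g(x_{XZ})$ is $\pm1$-valued, then $I_p(X;Y|Z)\le2\,q(g\ne\hat g)$.*

*Proof.* The function $\omega=1+g/2$ has mean $1$ and takes values in $[1/2,3/2]$, so $p$ is a $\delta$-positive distribution. Under $p$, the set $C$ is independent of $AB$, and $f,f'$ are fair signs that agree with probability $3/4$. Their mutual information is $\frac34\log3-\log2>1/8$.

For item 2, let $\bar\omega=\mathbb E_q[\omega\mid XZ]$. Since $q(y|x,z)=q(y|z)$, we have $p(y|x,z)/q(y|z)=\omega/\bar\omega$. Replacing $p(y|z)$ by $q(y|z)$ in the definition of $I_p(X;Y|Z)$ can only increase it. Therefore

$$I_p(X;Y|Z)\le\mathbb E_p\log\frac\omega{\bar\omega}\le\mathbb E_p\Big[\frac\omega{\bar\omega}-1\Big]=\mathbb E_q\frac{(\omega-\bar\omega)^2}{\bar\omega}\le2\,\mathbb E_q(\omega-\bar\omega)^2.$$

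Conditional expectation minimizes squared error, so the last expression is at most $2\,\mathbb E_q(\omega-1-\hat g/2)^2=2\,q(g\ne\hat g)$. ∎

Put $\xi=(3\delta)^{1/4}$, which is as small as we wish when $\delta\le\delta_0$. The *Ising distribution* on an edge set weights $x\in\{\pm1\}^\Omega$ by a factor $1-\xi$ for each edge whose ends agree, and by a factor $\xi$ for each edge whose ends disagree.

If the edge set has maximum degree at most $4$, this distribution is $\xi^4$-positive, that is, $3\delta$-positive. Its bridges disagree independently, each with probability $\xi$.

### 8.2 Forests

Let $G$ consist of two complete ternary trees $A,B$ of height $m$, and let $q$ be its Ising distribution. Define the *value* of a leaf to be its spin, and the value of an inner vertex to be the majority of its children's values. Let $f,f'$ be the values of the two roots. They have mean zero by symmetry. Apply Lemma 8.1 with $C=\emptyset$.

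The value of a vertex differs from its spin with probability at most $\xi$. Indeed, by induction, the value of each child differs from the parent's spin with probability at most $2\xi$. These three events are independent, and $3(2\xi)^2\le\xi$.

Fix a vertex $v$, and let $\hat g$ be $g$ evaluated with $x_v$ set to $+1$. If $v$ is not a leaf, then $\hat g=g$. If $v$ is a leaf, then $\hat g\ne g$ requires that, at each of the $m$ ancestors of $v$, the two children off the path to $v$ have different values. These $m$ events depend on disjoint sets of edges, and each has probability at most $4\xi$.

Lemma 8.1 with $Y=\{v\}$ now gives $h(\Sigma_{\rm loc})\le2\cdot3^m\cdot2(4\xi)^m$. Hence

$$\lambda_\delta(G,\Sigma_{\rm loc})\ge(12\xi)^{-m}/32=\delta^{-\Omega(m)}.$$

Since $G$ has $3^{m+1}-1$ vertices, this is the lower bound in case 2 of Theorem 4.1.

### 8.3 Proof of Theorem 4.2

View the grid as two $L\times L$ squares with two columns between them. Row $i$ crosses from the left square to the right square along a path $a_i,u_i,u_i',a_i'$.

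For $J\subseteq[L]$, define:

- $A$ is the left square together with $\{u_i:i\in J\}$;
- $B$ is the right square together with $\{u_i':i\notin J\}$;
- $C$ is the set of remaining vertices.

Then $(A;B|C)$ is a separation. Let $q$ be the Ising distribution on the edges of the two squares and on the $L$ *pendant* edges $a_iu_i$ ($i\in J$) and $a_i'u_i'$ ($i\notin J$). Let $f$ be the majority of the spins $a_1,\dots,a_L$, with ties decided by $a_1$. Define $f'$ in the same way from the $a_i'$. We apply Lemma 8.1, with $J$ chosen to defeat $\Sigma$.

**Lemma 8.2.** *For every $J$, with $q$-probability at least $1-\xi^{L/50}$, the following all hold: fewer than $L/40$ of the $a_i$ differ from $f$; fewer than $L/40$ of the $a_i'$ differ from $f'$; and fewer than $L/40$ pendant edges disagree.*

*Proof.* In the planar dual of the left square, the disagreeing edges form a subgraph with even degrees. Let $\Gamma$ be its component containing the outer face. Then $\Gamma$ also has even degrees, so it is the edge boundary of a vertex set $S$ of the square. Every disagreeing edge $a_ia_{i+1}$ lies in $\Gamma$. Hence $S$ contains exactly the $a_i$ of one sign.

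Suppose that each sign occurs at least $L/40$ times among the $a_i$. If $S$ contains no full row, then each row meeting $S$ contains an edge of $\Gamma$. The same holds for the complement of $S$. If both contain a full row, then every column contains an edge of $\Gamma$. In all cases, $|\Gamma|\ge L/40$.

The marginal of $q$ on the square is the Ising distribution of the square. Flipping the spins of $S$ removes exactly $\Gamma$ from the disagreeing edges. So a given $\Gamma$ with $\ell$ edges occurs with probability at most $(2\xi)^\ell$.

A search from the outer face determines $\Gamma$ by inspecting at most $4L$ edges of that face and four edges of each of at most $\ell$ other faces. There are therefore at most $2^{4L+4\ell}$ candidates with $\ell$ edges.

The right square is symmetric, and the pendant edges are bridges. The total failure probability is thus at most

$$2\sum_{\ell\ge L/40}2^{4L}(32\xi)^\ell+2^L\xi^{L/40}\le\xi^{L/50}$$

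for sufficiently small $\xi$. ∎

Every separation extends to a saturated one with the same conditioning set. By (1), we may assume that every $\sigma=(X;Y|Z)\in\Sigma$ is saturated. Each edge $u_iu_i'$ then lies within $XZ$ or within $YZ$. After exchanging $X$ and $Y$ if necessary, the set $T_\sigma=\{i:u_i,u_i'\in XZ\}$ has at least $L/2$ elements.

Choose $J$ uniformly at random. By Hoeffding's inequality, both $T_\sigma\cap J$ and $T_\sigma\setminus J$ have at least $L/8$ elements, except with probability at most $2e^{-L/16}$. Since $|\Sigma|\le e^{L/20}$ and $L$ is large, some $J$ has this property for every $\sigma\in\Sigma$. Fix such a $J$.

For each $\sigma$, let

$$\hat g=\mathrm{maj}(u_i:i\in T_\sigma\cap J)\cdot\mathrm{maj}(u_i':i\in T_\sigma\setminus J),$$

with ties broken arbitrarily. This is a function of $x_{XZ}$. On the event of Lemma 8.2, each majority has at least $L/8$ voters, of which fewer than $L/20$ differ from $f$ or $f'$, respectively. So $\hat g=g$ on that event.

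Lemma 8.1 gives

$$h(\Sigma)\le2e^{L/20}\xi^{L/50},\qquad I(A;B|C)\ge1/8.$$

This proves the theorem for the grid.

For the second graph, take cliques on $\{a_i\}$ and on $\{a_i'\}$, joined by the $L$ paths $a_i,u_i,u_i',a_i'$. In each clique, let the spins be copies of a hidden fair sign, flipped independently with probability $\xi$. Treat the pendant edges as before. The resulting $q$ factorizes over the cliques of the graph and is $\xi^2$-positive. Lemma 8.2 holds, because its failure probability is now at most $3\cdot2^L\xi^{L/40}$. The rest of the proof is unchanged. ∎

Taking $\Sigma=\Sigma_{\rm loc}$ gives the lower bounds in cases 3 and 4. This completes the proof of Theorem 4.1.

### 8.4 Proof of Proposition 4.4

Fix $v$, and put $\psi(Y)=I(Y;v\mid\Omega\setminus Yv)$. Lemma 5.2 gives $\psi(uY)\le\kappa(\psi(u)+\psi(Y))$. Adding the non-neighbors of $v$ one at a time yields $h(\Sigma_{\rm loc})\le2\kappa^nh(\Sigma_{\rm pair})$. The upper bound follows from Corollary 6.2.

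For the lower bound, let the variables be copies of a hidden fair sign $s$, flipped independently with probability $\delta$. This distribution is $\delta$-positive, and $I(u;v)\ge1/8$ when $\delta\le1/8$. The majority of $\Omega\setminus uv$ differs from $s$ with probability at most $\pi=(4\delta)^{(n-2)/2}$. Since the variables are independent given $s$, Fano's inequality gives

$$I(u;v\mid\Omega\setminus uv)\le H(s\mid\Omega\setminus uv)\le2\sqrt\pi.$$

Thus $h(\Sigma_{\rm pair})\le n^2\sqrt\pi$ on the edgeless graph. ∎

## 9 Approximate Implication for Fragmentable Classes

In this section we prove Theorem 4.3. Suppose first that $\mathcal G$ is fragmentable. Choose $k$ so that every member has a $k$-fragmenting set $S$ with $|S|\le\eta n/\log(1/\delta)$. Then $\mathrm{td}(G-S)\le k$, and Corollary 6.2 gives Definition 3.2 with $\lambda=\kappa^k$.

For a proper minor-closed class this argument also gives a rate. By (G3), we can take $|S|=O(n/\sqrt k)$ and $\mathrm{td}(G-S)=O(\sqrt k)$. Taking $\sqrt k$ to be a small multiple of $\log(1/\varepsilon)$ shows that, for fixed $\delta$ and small $\varepsilon$,

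$$h(\Sigma_{\rm loc})\le\varepsilon n\quad\Longrightarrow\quad h(\tau)=O\big(n/\log(1/\varepsilon)\big). \tag{8}$$

The converse has three steps. We find a large subgraph in which small sets expand, build a code on it, and store one random codeword, with noise, on two disjoint copies.

### 9.1 An Expanding Subgraph

Call a graph *$(\alpha,k)$-expanding* if $|N[S]|\ge(1+\alpha)|S|$ whenever $|S|\le k$.

**Lemma 9.1.** *If $\mathcal G$ is not fragmentable, there are $\Delta\ge2$ and $\alpha>0$ with the following property. For every $k$, some $G\in\mathcal G$ has an $(\alpha,k)$-expanding subgraph with maximum degree at most $\Delta$ and more than $\alpha|V(G)|$ vertices.*

*Proof.* Write $n=|V(G)|$. There is a $\gamma>0$ such that, for every $k$, some $G_k\in\mathcal G$ has no $k$-fragmenting set of size at most $2\gamma n$.

We first find $\Delta$ and $\alpha$ such that, for every $k$, some $G\in\mathcal G$ has a subgraph $F$ of maximum degree at most $\Delta$ whose $k$-fragmenting sets all have more than $2\alpha n$ vertices. Put $\Delta_1=\lceil4/\gamma\rceil$. Call a subgraph *$k$-thin* if it has maximum degree at most $\Delta_1$ and no cycle of length at most $k$.

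**Case 1: for every $k$, some nonempty $G\in\mathcal G$ has a $k$-thin subgraph $F$ with at least $2n$ edges.** Deleting a $k$-fragmenting set from $F$ leaves a forest, which has fewer than $n$ edges. The set therefore has more than $n/\Delta_1$ vertices.

**Case 2: this fails for some $k_0$.** In $G_k$, take an edge-maximal spanning $k_0$-thin subgraph $F_0$. It has fewer than $2n$ edges, so at most $\gamma n$ vertices have degree $\Delta_1$ in $F_0$. Delete these vertices from $G_k$ to obtain $F$.

By maximality, the ends of every edge of $F$ are at distance at most $k_0$ in $F_0$. So $F$ has maximum degree at most $(\Delta_1+1)^{k_0}$. Every $k$-fragmenting set of $F$ has more than $\gamma n$ vertices.

In both cases we finish with a standard greedy argument (cf. [9]). Start from $F$. While the current graph has a set $S$ with $|S|\le k$ and $|N(S)|<\alpha|S|$, delete $N[S]$. The final graph is $(\alpha,k)$-expanding. The deleted sets $N(S)$ contain at most $\alpha n$ vertices in total. Together with the vertices of the final graph, they form a $k$-fragmenting set of $F$. Hence the final graph has more than $\alpha n$ vertices. ∎

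### 9.2 A Code on Every Expanding Graph

A *linear constraint system* on a graph assigns to each vertex a vector space over a common finite field. It has one constraint for each vertex and one for each edge. A constraint is a set of homogeneous linear equations in the symbols at that vertex or edge.

For a configuration $x$, let $\mathrm{viol}(x)$ be the number of violated constraints, and let $\mathrm{supp}(x)=\{v:x_v\ne0\}$. A *codeword* is a configuration with $\mathrm{viol}(x)=0$.

**Lemma 9.2.** *For all $\Delta,\alpha$ there are $D,M,Q$ such that the following holds for every $k$. Every $(\alpha,Dk)$-expanding graph with $m$ vertices and maximum degree at most $\Delta$ has a linear constraint system in which:*

1. *each vertex has at most $Q$ symbols;*
2. *there are at least $2^m$ codewords;*
3. *$|\mathrm{supp}(x)|\le M\,\mathrm{viol}(x)$ whenever $|\mathrm{supp}(x)|\le k$.*

*Proof.* Choose an integer $\rho$ with $(1+\alpha)^\rho\ge2s+3$, where $s=\rho\lceil\log_2(\Delta+1)\rceil$. Put $D=2^s$ and $r=(s+1)D$. Let $\mathrm{Ball}(S)$ be the set of vertices at distance at most $\rho$ from $S$. Then $|\mathrm{Ball}(S)|\le D|S|$. Applying expansion $\rho$ times gives

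$$|\mathrm{Ball}(S)|\ge(2s+3)|S|\quad\text{whenever }|S|\le k. \tag{9}$$

**Tests on balls.** Fix a finite field $\mathbb F$ with at least $2D^2$ elements. For each vertex $v$, choose pairwise disjoint lists $E_{v,u,j}$ of $D/2^j$ distinct field elements, one list for each $u\in\mathrm{Ball}(v)$ and $0\le j\le s$. This uses fewer than $2D^2$ elements. For each vertex $u$, choose distinct elements $t_{u,v}\in\mathbb F$ for $v\in\mathrm{Ball}(u)$.

Consider families $(P_v)$ of polynomials over $\mathbb F$ of degree at most $r$, one for each vertex. Write $P_v(E)$ for the vector of values of $P_v$ on a list $E$. The *test at $u$* consists of the vector equations

$$\sum_{v\in\mathrm{Ball}(u)}t_{u,v}^{\,i}\,P_v(E_{v,u,j})=0\qquad(0\le j\le s,\ \ 0\le i<2^j). \tag{10}$$

These are $r$ scalar equations. Each polynomial has $r+1$ coefficients. Hence the families that pass all tests form a space of dimension at least $m$.

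Let $S=\{v:P_v\ne0\}$, and suppose $|S|\le k$. We claim that at least $|S|$ tests fail.

Suppose that the test at $u\in\mathrm{Ball}(S)$ passes. Let $a=|S\cap\mathrm{Ball}(u)|\ge1$, and choose $j$ with $a\le2^j<2a$. For this $j$, the equations (10) form a Vandermonde system of full column rank in $a$ unknown vectors. So each of the $a$ polynomials vanishes on its list $E_{v,u,j}$.

This exhibits $aD/2^j>D/2$ pairs $(v,z)$ with $v\in S$ and $P_v(z)=0$. Different vertices $u$ give different pairs, because the lists are disjoint. There are at most $r|S|$ such pairs in total. Hence at most $2(s+1)|S|$ tests in $\mathrm{Ball}(S)$ pass, and the claim follows from (9).

**Constraints on vertices and edges.** Let the symbol at $u$ be a table $x_u=(x_u(v))_{v\in\mathrm{Ball}(u)}$ of polynomials of degree at most $r$. The constraint at $u$ is the test (10), applied to this table. The constraint on an edge says that the two tables agree on their common entries.

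Item 1 holds with $Q=|\mathbb F|^{(r+1)D}$. Distinct families that pass all tests give distinct codewords, which proves item 2.

For item 3, let $|\mathrm{supp}(x)|\le k$. Let $Z$ be the set of vertices involved in violated constraints, so $|Z|\le2\,\mathrm{viol}(x)$. Put $P_v=x_v(v)$ and $S=\{v:P_v\ne0\}\subseteq\mathrm{supp}(x)$.

Let $u\notin\mathrm{Ball}(Z)$. For each $v\in\mathrm{Ball}(u)$, the constraints along a shortest path from $u$ to $v$ give $x_u(v)=P_v$. Thus $(P_v)$ passes the test at $u$, and $x_u=0$ unless $u\in\mathrm{Ball}(S)$.

The claim now gives $|S|\le|\mathrm{Ball}(Z)|\le D|Z|$. Therefore

$$|\mathrm{supp}(x)|\le D|Z|+D|S|\le4D^2\,\mathrm{viol}(x),$$

and we take $M=4D^2$. ∎

### 9.3 Proof of the Converse in Theorem 4.3

Take $\Delta,\alpha$ from Lemma 9.1, and $D,M,Q$ from Lemma 9.2. Fix a large $k$. Lemma 9.1, applied with $Dk$, gives a graph $G\in\mathcal G$ and a subgraph $F$ with $m>\alpha|V(G)|$ vertices. Equip $F$ with the system of Lemma 9.2. All constants below are independent of $k$.

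**The noise.** The *clusters* of a configuration $y$ are the components of the subgraph of $F$ induced by $\mathrm{supp}(y)$. Let $\mathrm{frag}(y)$ be the least size of a $k$-fragmenting set of that subgraph. Define

$$\mathcal E(y)=M\,\mathrm{viol}(y)+\big(1+M(\Delta+1)\big)\,\mathrm{frag}(y).$$

Both $\mathrm{viol}$ and $\mathrm{frag}$ are additive over clusters. Changing one symbol changes them by at most $\Delta+1$ and $1$, respectively. It therefore changes $\mathcal E$ by at most $M'=2M(\Delta+1)+1$.

Moreover, $\mathcal E(y)\ge|\mathrm{supp}(y)|$. To see this, obtain $\tilde y$ by setting the symbols on a smallest $k$-fragmenting set to zero. Applying item 3 of Lemma 9.2 to each cluster of $\tilde y$ gives

$$|\mathrm{supp}(y)|-\mathrm{frag}(y)\le M\,\mathrm{viol}(\tilde y)\le M\big(\mathrm{viol}(y)+(\Delta+1)\,\mathrm{frag}(y)\big).$$

Let $\nu(y)\propto e^{-\beta\mathcal E(y)}$. Erasing a cluster $T$ multiplies the weight by at least $e^{\beta|T|}$, and this map is at most $Q^{|T|}$-to-one. So a given set $T$ is a cluster with probability at most $(Qe^{-\beta})^{|T|}$.

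At most $\Delta^{2t}$ connected sets of size $t$ contain a given vertex. Put $\zeta=\Delta^2Qe^{-\beta}$. If $\zeta\le1/2$, then for every $t>0$,

$$\nu(v\text{ lies in a cluster of size at least }t)\le2\zeta^t. \tag{11}$$

In particular, $\nu(y_v\ne0)\le2\zeta$. Fix $\beta$, depending only on $\Delta$ and $Q$, so large that $\zeta\le1/2$ and $H(y_v)\le\frac14\log2$ for every $v$.

**The distribution.** We use the disjoint union of two copies of $G$, which belongs to $\mathcal G$. Draw a uniform codeword $c$ and two samples $y,y'$ from $\nu$, all independent. Place $x=c+y$ on the first copy of $F$, and $x'=c+y'$ on the second. All other vertices carry independent fair bits.

Given $c$ and all other variables, the law $\mu_v$ of $x_v$ is proportional to $e^{-\beta\mathcal E(x-c)}$. It gives every symbol probability at least $\delta=e^{-\beta M'}/Q$. Averaging over $c$ shows that the distribution is $\delta$-positive.

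**A separation with large error.** The empty set separates the two copies of $G$. Since $x-x'=y-y'$,

$$I(x;x')=H(x)-H(x|x')\ge H(c)-H(y)-H(y')\ge\tfrac m2\log2.$$

The union has $2|V(G)|$ vertices, so we may take $\eta=\frac\alpha4\log2$.

**The local errors are small.** The fair bits have error zero. By symmetry, it suffices to consider a vertex $v$ of the first copy of $F$.

Let $K_v$ be the law of $x_v$ proportional to $e^{-\beta M\,\mathrm{viol}(x)}$, with the other symbols fixed. It depends only on the symbols at neighbors of $v$, and all its probabilities are at least $\delta$. Hence

$$\varphi(v)\le\mathbb E[-\log K_v(x_v)]-H(x_v\mid c,\text{ all other variables})=\mathbb E\,\mathrm{KL}(\mu_v\|K_v).$$

Since $c$ is a codeword, $\mathrm{viol}(x-c)=\mathrm{viol}(x)$. Suppose that the component of $v$ in $F[\mathrm{supp}(y)\cup\{v\}]$ has at most $k$ vertices. Then $\mathrm{frag}(y)$ does not depend on $y_v$, and so $\mu_v=K_v$.

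Otherwise, some neighbor of $v$ in $F$ lies in a cluster of size at least $k/\Delta$. By (11), this has probability at most $2\Delta\zeta^{k/\Delta}$. The divergence never exceeds $\log(1/\delta)$. Therefore

$$\varphi(v)\le2\Delta\,\zeta^{k/\Delta}\log(1/\delta).$$

This is at most $\varepsilon$ for large $k$, which completes the proof. ∎

## 10 Conclusion and Future Work

Once conditional probabilities are bounded below, the graph determines how reliable approximate inference in a Markov network is. Among minor-closed classes, bounded pathwidth characterizes a constant factor for the local basis. Bounded treewidth characterizes the existence of any polynomial-size basis with a polynomial factor. Among classes closed under disjoint unions, fragmentability characterizes relaxation in the limit.

Three quantitative questions remain:

- For planar graphs, the grid example shows that (8) cannot be improved beyond order $n/\log^2(1/\varepsilon)$. We do not know the exact power of the logarithm.
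- We do not know whether the factor in Theorem 7.1 can be taken to be $\delta^{-O(w)}$.
- The domain sizes in Section 9.3 depend on the class. We do not know whether binary variables always suffice.
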